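# On the Optimal Rates of In-context Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model shown a few paragraphs on one topic tends to write another on that topic. This ability is called in-context generation (ICG). It has been proved for a latent variable model of the pretraining corpus, provided that the topic is repeated in the corpus and that all modes and topics are separated by fixed gaps. We remove the gaps and find the optimal error at each prompt length $N$. If the pretrained distribution has $S$ latent states and gives weight $w$ to the prompt distribution, the expected KL error of the next paragraph is at most $S(\log(1/w)+2)/(N+1)$. The probability of leaving the topic has a second bound, of order $\sqrt{\log(1/w)/N}$, which does not involve the number of modes or topics. It requires only that the topic is not a mixture of the others. We determine the sharp leading constants of both rates. We also give necessary and sufficient conditions for ICG, which cover topics that are never repeated.

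## 1 Introduction

Large language models can pick up a task from examples in their prompt (Brown et al., 2020). To explain this, *On the In-context Generation of Language Models* (Anonymous, n.d.; below, the source paper) models a document as a Markov chain of topics, where the chain is selected by a latent mode. Its Theorem 1 concerns a prompt of $N$ paragraphs from a repeated topic. It states that the probability of keeping the topic tends to 1, and that the distribution of the next paragraph tends to that of the topic. The proof needs a KL gap between any two modes in every context, a KL gap between any two topics, and a positive lower bound on all paragraph probabilities.

The guarantees known to us for this question are of three kinds:

1. *Guarantees under a gap.* The consistency theorem of Xie et al. (2021) and the sample bounds of Wies et al. (2023) assume distinguishable components. The exponential rates of the source paper and of Tong et al. (2026) are set by the closest competitor, and become vacuous as it approaches the truth.

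2. *Convergence without a rate.* The merging theorem of Blackwell and Dubins (1962) already gives the second conclusion of the source theorem without gaps. It does not bound the number of examples needed.

3. *Rates on average.* The KL errors at all prompt lengths sum to at most $\log(1/w)$ (Solomonoff, 1978). Bounds averaged over positions are developed for in-context learning by Hahn and Goyal (2023), Zhang et al. (2023) and Jeon et al. (2024). For stationary hidden Markov models (HMMs), Han et al. (2024) reach a fixed length by averaging predictions over suffixes of the prompt, which changes the predictor.

We bound the error of the pretrained distribution itself, at every fixed length, with no gap between modes and no mixing or stationarity condition (Theorem 1). We then prove matching lower bounds (Theorem 2) and characterize when ICG holds (Theorem 3). To our knowledge, these are the first bounds of this kind for Markov outlines.

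The closest technique is that of Norris et al. (2014). They show that an $S$-state Markov chain first hits a given state at time $N$ with probability at most $S/N$, by restarting the chain at every earlier time and averaging. We borrow this restart idea, and we adapt a cycle example that they attribute to Kozma and Zeitouni. A hitting probability is linear in the distribution of the state, whereas prediction error is not. Our main new tool is a potential function that splits prediction error among hidden states.

## 2 Settings

### 2.1 Pretrained Distribution

We use the model of the source paper. The topic set $B$ is finite, and each topic $\beta$ has a distribution $p(x|\beta)$ on paragraphs $x\in\Sigma^*$. A mode $\alpha\in A$ is a time-homogeneous Markov chain on $B$, with initial distribution $\pi_\alpha$ and transition matrix $P_\alpha$. A mode is drawn from a prior, and then

$$p(\beta_{1:n},x_{1:n}|\alpha)=\pi_\alpha(\beta_1)\prod_{i=2}^nP_\alpha(\beta_{i-1},\beta_i)\prod_{i=1}^np(x_i|\beta_i).$$

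We allow infinitely many modes. When $A$ is finite, $p$ is an HMM with hidden chain $z_n=(\alpha,\beta_n)$. Its *states* are the pairs visited with positive probability, and $S\le|A||B|$ is their number.

Fix the prompt topic $\hat\beta$. The prompt distribution is $q(x_{1:n})=\prod_ip(x_i|\hat\beta)$. The *exit probability* of a mode is $e_\alpha=1-P_\alpha(\hat\beta,\hat\beta)$. Logarithms are natural.

#### 2.1.1 Assumptions

The first assumption says that pretraining gives the prompt distribution some weight.

**Assumption W.** *For some $w\in(0,1)$, which may depend on $N$, we have $p(x_{1:N+1})\ge w\,q(x_{1:N+1})$ for all sequences. We write $b=\log(1/w)$.*

The second is used only for predicting the topic label.

**Assumption M.** *There are $f:\Sigma^*\to[0,1]$, $\Delta\in(0,1]$ and $\sigma\in(0,1/2]$ such that $\mathrm{Var}_{\hat\beta}f\le\sigma^2$ and $\mathbb E_\beta f\ge\mathbb E_{\hat\beta}f+\Delta$ for every $\beta\ne\hat\beta$.*

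By the separating hyperplane theorem, such a margin exists exactly when $p(\cdot|\hat\beta)$ is not a mixture of the other topics. The choice $\sigma=1/2$ is always allowed.

#### 2.1.2 Topic Types

The repetition mode $\hat\alpha$ has the identity as its transition matrix. A topic is *repeated* if $p(\hat\alpha)\pi_{\hat\alpha}(\hat\beta)>0$. We call this number its *repetition weight*, and it serves as $w$ for every $N$. A topic is *unseen* if it occurs with probability zero, and *nonrepeated* if it is neither repeated nor unseen. For any topic, a positive $w\le p(\beta_1=\dots=\beta_{N+1}=\hat\beta)$ satisfies the inequality in Assumption W.

### 2.2 Problem Formalization

The in-context topic-repetition rate (ICTR) is $p(\hat\beta|x_{1:N}):=p(\beta_{N+1}=\hat\beta|x_{1:N})$. We measure the two conclusions of the source theorem by

$$K_N=\mathbb E_q\,\mathrm{KL}\big(q(\cdot|x_{1:N})\,\|\,p(\cdot|x_{1:N})\big),\qquad J_N=\mathbb E_q\big[1-p(\hat\beta|x_{1:N})\big].$$

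Here $q(\cdot|x_{1:N})=p(\cdot|\hat\beta)$. The ICTR tends to 1 in probability exactly when $J_N\to0$. By the inequalities of Pinsker and Markov, the two next-paragraph distributions differ by $t$ or more in total variation with probability at most $K_N/(2t^2)$.

## 3 Theoretical Support

**Theorem 1.** *Let $N\ge1$ and let Assumption W hold.*

1. *If $p$ has $S$ states, then*
$$K_N\le\frac{S\,(\log(1/w)+2)}{N+1}.$$
*More generally, if $p$ is any HMM with $S$ states and $q$ is any HMM with $S'$ states, the bound holds with $SS'$ in place of $S$.*

2. *Let Assumption M hold, and put $\eta=\log(eN/w)/(\Delta^2N)$. For every prior on any number of modes,*
$$J_N\le\frac\sigma\Delta\sqrt{\frac{2\log(1/w)}N}+\frac{c_0\,\eta\log^2(e+1/\eta)}{\sigma^2\Delta^4},$$
*where $c_0$ is a universal constant.*

For fixed $w,\sigma,\Delta$, the last term is $O(\log^3N/N)$. The next theorem identifies the worst case of both errors.

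**Theorem 2.** *Consider pretrained distributions in which $\hat\beta$ has repetition weight $w=e^{-b}$.*

1. *For all $S\ge2$, $N\ge1$ and $b\ge4$, the supremum over distributions with $S$ states satisfies*
$$\frac{b-\log b-2}{\lceil(N+1)/(S-1)\rceil}\le\sup K_N\le\frac{(S-1)(b+2)+2}{N+1}.$$
*The lower bound remains true among distributions that satisfy all assumptions of the source paper.*

2. *Fix two or more topics with a common finite support. Let $\chi^2$ be the minimum of $\sum_x(\nu(x)-q(x))^2/q(x)$ over mixtures $\nu$ of the topics other than $\hat\beta$. Let $J_N^*(w)$ be the supremum of $J_N$ over all choices of modes and mode prior. If $\chi>0$, then*
$$\lim_{w\to0}\liminf_{N\to\infty}\sqrt{\frac N{2b}}\,J_N^*(w)=\lim_{w\to0}\limsup_{N\to\infty}\sqrt{\frac N{2b}}\,J_N^*(w)=\frac1\chi.$$
*If $\chi=0$, then $J_N^*(w)\ge1-w$ for every $N$.*

To characterize convergence itself, we need one definition. A closed communicating class $\mathcal C$ of states, other than a single state $(\alpha,\hat\beta)$, is an *impostor* if:

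- started from its stationary distribution, it generates paragraph sequences with distribution $q$; and
- $p(x_{1:j},z_{j+1}\in\mathcal C)>0$ for some $j\ge0$ and some $x_{1:j}$ with $q(x_{1:j})>0$.

**Theorem 3.**

1. *Let $A$ be finite and $\hat\beta$ repeated. The ICTR tends to 1 in probability if and only if there is no impostor, and it then does so almost surely. The assumptions of the source paper exclude impostors.*

2. *Let $A$ be arbitrary and let Assumption M hold. Suppose that prompts possible under $q$ are possible under $p$, and that every mode that can visit $\hat\beta$ can start there. Then each conclusion of the source theorem is equivalent to*
$$p\big(\pi_\alpha(\hat\beta)>0,\ e_\alpha<\varepsilon\big)>0\quad\text{for every }\varepsilon>0.\tag{1}$$

Theorems 1(1) and 3(1) together recover the source theorem in this model. The full proofs are in Appendices A–C.

*Proof Sketch.* For Theorem 1(1), cut the prompt after $m$ paragraphs. The prediction is then a mixture of $S$ predictions, one for each state at the cut. A concave potential $\Phi$ bounds the KL error of this mixture by a sum of $S$ potential drops. Each drop is increasing and concave in the weight of its state, so Jensen's inequality removes the first $m$ paragraphs. As $m$ ranges over $0,\dots,N$, the drops of each state telescope to at most $\Phi(1/w)=b+2$.

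For Theorem 1(2), a test based on $f$ eliminates the modes with a large exit probability. Under the remaining modes, staying on topic explains the last few paragraphs at almost no cost. These paragraphs therefore cannot raise the expected probability of an exit by much. This reduces $J_N$ to the posterior fraction of off-topic positions, which an exponential moment bound controls.

## 4 Results & Discussions

**No gap is needed to generate the right distribution.** By Theorem 1(1), $S(b+2)/\delta$ examples of a repeated topic guarantee $K_N\le\delta$, and so does every longer prompt. Topics may coincide, paragraph probabilities may vanish, and chains may be periodic or reducible. If paragraphs are input–output pairs, the chain rule gives the same bound for predicting the output of a new random input.

**A fixed prompt length costs a factor of about $S$.** The error averaged over lengths $0,\dots,N$ is at most $b/(N+1)$. Theorem 2(1) shows that the error at length $N$ can be about $S-1$ times larger, and no more, when $b$ and $N/S$ are large. Taking $S=N+2$ shows that no vanishing bound in terms of $w$ and $N$ alone exists.

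**Topic prediction does not depend on the number of modes.** The worst-case rate for a given family of topics is governed by one number, the $\chi^2$ distance from $\hat\beta$ to the mixtures of the others. Posterior concentration results for HMMs (Gassiat and Rousseau, 2014; Vernet, 2015) restrict the prior on transition matrices. Theorem 1(2) concerns a single-topic prompt and allows every prior that satisfies Assumption W.

**ICG can hold on nonrepeated topics.** Condition (1) does not require a repetition mode. For example, let each document draw fresh topic proportions from $\mathrm{Dir}(5,\dots,5)$ on $d\ge2$ topics, and then draw its topics independently. No topic is repeated, but

$$p(\beta_1=\dots=\beta_n=\hat\beta)=\prod_{j=5}^{5d-1}\frac j{n+j}\ge(n+1)^{-5d}.$$

Under Assumption M, Theorem 1(2) gives $J_N=O(\sqrt{\log N/N})$. For an unseen topic, by contrast, the ICTR is identically zero.

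**Every finite HMM forgets a wrong initial distribution in its predictions.** Let $q$ and $p$ be the same HMM, started from $\pi$ and from $\pi'\ge w\pi$. Theorem 1(1) gives $K_N\le S^2(b+2)/(N+1)$ for all transition and emission probabilities.

## 5 Conclusions

Both conclusions of the source theorem admit uniform rates without separated modes. The paragraph distribution converges at rate $S\log(1/w)/N$ in KL divergence. Under a margin, the topic label converges at rate $\sqrt{\log(1/w)/N}$, whatever the number of modes. Both rates are optimal, and we have determined their leading constants as $w\to0$.

## Limitations

Like the source theorem, our results concern the pretrained distribution. They do not explain why trained Transformers generalize to unseen topics. Our proofs use time-homogeneous modes, which the argument under gaps does not need. For a fixed, well-separated model, exponential bounds are eventually smaller than our uniform ones. Theorem 2(1) is sharp in the total number of states, but we do not determine the worst case for many modes on few topics. The remainder in Theorem 1(2) is not optimized, and dominates when $N$ is small relative to a power of $1/\Delta$.

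## References

Anonymous. n.d. On the in-context generation of language models. ACL submission.

D. Blackwell and L. Dubins. 1962. Merging of opinions with increasing information. *Ann. Math. Statist.*, 33.

S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

T. Brown et al. 2020. Language models are few-shot learners. *NeurIPS*.

J. L. Doob. 1949. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*.

E. Gassiat and J. Rousseau. 2014. About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli*, 20.

M. Hahn and N. Goyal. 2023. A theory of emergent in-context learning as implicit structure induction. arXiv:2303.07971.

Y. Han, T. Jiang, and Y. Wu. 2024. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

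H. J. Jeon, J. D. Lee, Q. Lei, and B. Van Roy. 2024. An information-theoretic analysis of in-context learning. *ICML*.

J. Norris, Y. Peres, and A. Zhai. 2014. Surprise probabilities in Markov chains. arXiv:1408.0822.

D. Russo and J. Zou. 2016. Controlling bias in adaptive data analysis using information theory. *AISTATS*.

L. Schwartz. 1965. On Bayes procedures. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 4.

R. Solomonoff. 1978. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Trans. Inform. Theory*, 24.

X. Tong, Y. Zeng, and J. Zhang. 2026. Out of support, not out of reach: in-context learning with unsupported instructions and composed tasks. arXiv:2610.23528.

E. Vernet. 2015. Non parametric hidden Markov models with finite state space: posterior concentration rates. arXiv:1511.08624.

N. Wies, Y. Levine, and A. Shashua. 2023. The learnability of in-context learning. *NeurIPS*.

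S. M. Xie, A. Raghunathan, P. Liang, and T. Ma. 2021. An explanation of in-context learning as implicit Bayesian inference. arXiv:2111.02080.

Y. Zhang, F. Zhang, Z. Yang, and Z. Wang. 2023. What and how does in-context learning learn? Bayesian model averaging, parameterization, and generalization. arXiv:2305.19420.

## A Lemmas

Define $\Phi(0)=0$ and

$$\Phi(t)=\begin{cases}t(2-\log t),&0<t\le1,\\2+\log t,&t\ge1.\end{cases}$$

This function is nonnegative, increasing and concave. It is twice continuously differentiable on $(0,\infty)$, with $-t^2\Phi''(t)=\min(1,t)$. Put $\phi(t)=t\Phi'(t)$ and $\phi(0)=0$. Then $\phi(t)=t(1-\log t)$ on $(0,1]$ and $\phi(t)=1$ afterwards. So $\phi$ is nondecreasing and concave, and $\phi(t)\ge\min(1,t)$.

For distributions $\lambda,\nu$ on $\Sigma^*$, let $r=\nu/\lambda$ on the support of $\lambda$, and let $r_\tau=1+\tau(r-1)$ for $0\le\tau<1$. Note that $\mathbb E_\lambda r\le1$. Define the potential drop

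$$D_t(\lambda\|\nu)=\Phi(t)-\mathbb E_\lambda\Phi(tr).$$

**Lemma 1.** *For $t\ge0$,*
$$D_t(\lambda\|\nu)=\phi(t)(1-\mathbb E_\lambda r)+\mathbb E_\lambda\int_0^1(1-\tau)\Big(\frac{r-1}{r_\tau}\Big)^2\min(1,tr_\tau)\,d\tau.\tag{2}$$
*In particular, $D_0=0$, and $D_t$ is nondecreasing and concave in $t$.*

*Proof.* Both sides vanish at $t=0$. For $t>0$, apply Taylor's formula with integral remainder to $\tau\mapsto\Phi(tr_\tau)$ and take expectations. Where $r=0$, apply it on $[0,1-\delta]$ and let $\delta\to0$; the integrand is then at most $t$. The last claim holds because $\phi(t)$ and $\min(1,tr_\tau)$ are nondecreasing and concave in $t$, and their coefficients are nonnegative. □

**Lemma 2.** *Let $\nu_s$ be finitely many distributions, let $t_s\ge0$, and suppose $\sum_st_s\nu_s\ge\lambda$ pointwise. Put $t=\sum_st_s$ and $\nu=\sum_st_s\nu_s/t$. Then*
$$\mathrm{KL}(\lambda\|\nu)\le\sum_sD_{t_s}(\lambda\|\nu_s).$$

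*Proof.* The hypothesis gives $t\ge1$ and $tr\ge1$, hence $tr_\tau\ge1$. Taylor's formula for the logarithm gives

$$\mathrm{KL}(\lambda\|\nu)=1-\mathbb E_\lambda r+\mathbb E_\lambda\int_0^1(1-\tau)\Big(\frac{r-1}{r_\tau}\Big)^2d\tau.$$

Write $r_s=\nu_s/\lambda$ and $r_{s,\tau}=1+\tau(r_s-1)$. Since $t_s/t\le\min(1,t_s)\le\phi(t_s)$,

$$1-\mathbb E_\lambda r=\sum_s\frac{t_s}t(1-\mathbb E_\lambda r_s)\le\sum_s\phi(t_s)(1-\mathbb E_\lambda r_s).$$

The weights $\omega_s=t_sr_{s,\tau}/(tr_\tau)$ sum to 1 and satisfy $\omega_s\le\min(1,t_sr_{s,\tau})$. By convexity of the square,

$$\Big(\frac{r-1}{r_\tau}\Big)^2=\Big(\sum_s\omega_s\frac{r_s-1}{r_{s,\tau}}\Big)^2\le\sum_s\Big(\frac{r_s-1}{r_{s,\tau}}\Big)^2\min(1,t_sr_{s,\tau}).$$

Substitute both bounds and use (2). □

We also use three standard inequalities (Boucheron et al., 2013).

- *Hoeffding.* A centered variable $\xi$ in an interval of length 1 has $\mathbb Ee^{t\xi}\le e^{t^2/8}$. The average of $k$ independent such variables is at least $y>0$ with probability at most $e^{-2ky^2}$.
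- *Bennett.* A centered $\xi\le1$ with variance at most $\sigma^2$ has $\log\mathbb Ee^{t\xi}\le\sigma^2(e^t-1-t)$ for $t\geq0$. For $t\le1$ this is at most $\sigma^2t^2(1+t)/2$.
- *Chernoff.* A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

For the next two lemmas, let Assumptions W and M hold. Write $I_i=1(\beta_i\ne\hat\beta)$, and call position $i$ *off-topic* if $I_i=1$. For $n\le N$, define the probability measure

$$Q_n(E)=\sum_{x_{1:n}}q(x_{1:n})\,p(E|x_{1:n}).$$

Under $Q_n$, the first $n$ paragraphs have distribution $q$. Summing out later paragraphs in Assumption W gives $Q_n\le p/w$. Also $J_N=Q_N(I_{N+1}=1)$.

The following is a testing argument in the style of Schwartz (1965).

**Lemma 3.** *Fix $k$ positions in $\{1,\dots,n\}$ and $\theta\in(0,1]$. Let $E$ be the event that at least $\theta k$ of them are off-topic. Let $F$ be the event that the average of $f(x_i)$ over them is at most $\mathbb E_{\hat\beta}f+\theta\Delta/2$. Put $\gamma=e^{-k\theta^2\Delta^2/2}$. Then $q(F^c)\le\gamma$, and $p(F|\alpha,\beta_{1:\infty})\le\gamma$ on $E$. Consequently $Q_n(E)\le2\gamma/w$.*

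*Proof.* Given the latent variables, the paragraphs are independent. On $E$, the average has conditional mean at least $\mathbb E_{\hat\beta}f+\theta\Delta$. Hoeffding's inequality gives the first two claims. Finally, $Q_n(E)\le q(F^c)+p(E\cap F)/w$. □

**Lemma 4.** *Let $0<\varepsilon<1$, $1\le j\le n$, and $H_j=\{e_\alpha\le\varepsilon,\ \beta_j=\hat\beta\}$. Let the event $E$ depend only on topics and paragraphs after position $j$, and put $h(\alpha)=p(E|\alpha,\beta_j=\hat\beta)$. Then*
$$Q_n(H_j\cap E)\le(1-\varepsilon)^{-(n-j)}\,\mathbb E_q\Big[\mathbb E_p[h(\alpha)\mid H_j,x_{1:j}]\Big],$$
*where the inner expectation is taken to be zero if $p(H_j,x_{1:j})=0$.*

*Proof.* Keeping only the outlines that stay at $\hat\beta$ from $j$ to $n$ gives

$$p(x_{1:n})\ge p(H_j,x_{1:j})(1-\varepsilon)^{n-j}q(x_{j+1:n}).$$

Insert this in $Q_n(H_j\cap E)=\sum q(x_{1:n})\,p(H_j,E,x_{1:n})/p(x_{1:n})$ and sum over $x_{j+1:n}$. The result is at most $(1-\varepsilon)^{-(n-j)}\mathbb E_q\,p(E|H_j,x_{1:j})$. Now use the Markov property given $\alpha$. □

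## B Complete Theoretical Results

### B.1 Property of in-context generative distribution

Here an HMM is a finite time-homogeneous chain with any initial distribution, in which each state emits independently from its own paragraph distribution.

**Proposition 1.** *Let $p$ and $q$ be HMMs that satisfy Assumption W, with hidden chains $(z_n)$ and $(y_n)$. Let $q$ have $S'$ states, and put $v_s=\max_{n\le N+1}p(z_n=s)$. Then*
$$K_N\le\frac{S'}{N+1}\sum_s\Phi(v_s/w).$$

*Proof.* Let $p_s$ and $q_i$ be the distributions of the paragraph sequence when the chains start at $s$ and at $i$. With $L_n=p_s(x_{1:n})/q_i(x_{1:n})$ and $L_0=1$, define

$$\Psi_n^{i,s}(t)=\mathbb E_{q_i}D_{tL_n}\big(q_i(\cdot|x_{1:n})\,\|\,p_s(\cdot|x_{1:n})\big)=\mathbb E_{q_i}\Phi(tL_n)-\mathbb E_{q_i}\Phi(tL_{n+1}).$$

Sequences with $L_n=0$ contribute zero. By Lemma 1, $\Psi_n^{i,s}$ is nondecreasing and concave, and vanishes at 0. Since $\Phi\ge0$, telescoping gives

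$$\sum_{n=0}^N\Psi_n^{i,s}(t)\le\Phi(t).\tag{3}$$

Fix $m\in\{0,\dots,N\}$ and write $x'=x_{m+1:N}$. Under $q$, define

$$V_{i,s}=1(y_{m+1}=i)\,\frac{p(x_{1:m},z_{m+1}=s)}{w\,q(x_{1:m},y_{m+1}=i)}.$$

Summing over $x_{1:m}$ gives $\mathbb E_qV_{i,s}\le p(z_{m+1}=s)/w\le v_s/w$.

On the event $y_{m+1}=i$, put $t_s=V_{i,s}\,p_s(x')/q_i(x')$. The Markov property and Assumption W give, for every paragraph $x$,

$$\sum_st_s\,p_s(x|x')=\frac{p(x_{1:N},x)}{w\,q(x_{1:N},y_{m+1}=i)}\ge\frac{q(x_{1:N},x,y_{m+1}=i)}{q(x_{1:N},y_{m+1}=i)}=q_i(x|x').$$

The left side, once normalized, is $p(x|x_{1:N})$. So Lemma 2 yields

$$\mathrm{KL}\big(q_i(\cdot|x')\,\|\,p(\cdot|x_{1:N})\big)\le\sum_sD_{t_s}\big(q_i(\cdot|x')\,\|\,p_s(\cdot|x')\big).$$

Take expectations with $i=y_{m+1}$. The distribution $q(\cdot|x_{1:N})$ is the conditional mean of $q_{y_{m+1}}(\cdot|x')$ given $x_{1:N}$. By convexity of KL divergence, the left side therefore has expectation at least $K_N$. On the right, $x'$ has distribution $q_i$ given $x_{1:m}$ and $y_{m+1}=i$. Hence

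$$K_N\le\sum_{i,s}\mathbb E_q\Psi_{N-m}^{i,s}(V_{i,s})\le\sum_{i,s}\Psi_{N-m}^{i,s}(v_s/w),$$

by Jensen's inequality and monotonicity. Sum over $m$ and apply (3). □

**Corollary 1.** *Theorem 1(1) and the upper bound in Theorem 2(1) hold.*

*Proof.* A single-topic prompt has $S'=1$. Every state has $\Phi(v_s/w)\le\Phi(1/w)=b+2$. If $w$ is the repetition weight, the state $(\hat\alpha,\hat\beta)$ has $v_s=w$ and contributes $\Phi(1)=2$. □

### B.2 Property of mode posterior

**Proposition 2.** *Under Assumptions W and M, for $2\le n\le N$ and $0<\varepsilon<1$,*
$$Q_n(e_\alpha>\varepsilon)\le\frac3w\,e^{-n\varepsilon^2\Delta^2/72}.$$

*Proof.* Fix a mode with $e_\alpha>\varepsilon$. Given the earlier topics, each pair of positions $(2i-1,2i)$ contains an off-topic position with probability at least $\varepsilon$. So $\sum_{i\le n}I_i$ stochastically dominates a binomial variable with mean $\lfloor n/2\rfloor\varepsilon\ge n\varepsilon/3$. Chernoff's inequality and $Q_n\le p/w$ give

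$$Q_n\Big(e_\alpha>\varepsilon,\ \sum_{i\le n}I_i<n\varepsilon/6\Big)\le e^{-n\varepsilon/24}/w.$$

Lemma 3 with $\theta=\varepsilon/6$ bounds the probability that $\sum_{i\le n}I_i\ge n\varepsilon/6$. Add the two bounds. □

### B.3 Property of topic predictive distribution

*Proof of Theorem 1(2).* All constants in $O(\cdot)$ are universal. Put

$$a=\frac\sigma\Delta\sqrt{\frac{2b}N},\qquad\varepsilon=12\sqrt\eta,\qquad T=\lceil4\Delta^{-2}\log(e+1/\eta)\rceil,\qquad u=T\varepsilon.$$

It suffices to prove $J_N\le a+O(u^2/\sigma^2)$. Since $J_N\le1$, we may assume $u\le\sigma/2\le1/4$. Then

$$a\le\varepsilon\le\Delta^2/16,\qquad1/N\le\eta\le\eta/\Delta^2\le u^2,\qquad T/N\le T\eta\le u/100.\tag{4}$$

Let $m=N-T\ge N/2$, let $G=\{e_\alpha\le\varepsilon\}$, and let $H_j$ be as in Lemma 4. Proposition 2 gives $Q_n(G^c)\le3/N$ for $n\in\{m,N\}$.

**Step 1: long off-topic runs are unlikely.** Let $O_i$ be the event that positions $i-T+1,\dots,i$ are all off-topic. We claim that

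$$Q_n(G^c\cup O_i)=O(u^2)\quad\text{for }(i,n)\in\{(m,m),(m,N),(N,N)\}.\tag{5}$$

By Lemma 3, all of $1,\dots,i$ are off-topic with probability at most $(2/w)e^{-N\Delta^2/4}$. This is at most $2/N$, since $\eta\le1/4$.

Otherwise, on $G\cap O_i$, the last on-topic position before $i$ is $j=i-k$ for some $k\ge T$. Note that $n-j\le2k$. Take $E$ and $F$ from Lemma 3 for the positions $j+1,\dots,i$, with $\theta=1$. Lemma 4, applied to $E\cap F$, gives

$$Q_n(H_j\cap E)\le q(F^c)+Q_n(H_j\cap E\cap F)\le e^{-k\Delta^2/2}\big(1+(1-\varepsilon)^{-2k}\big)\le2e^{-k\Delta^2/4}.$$

The last step uses $(1-\varepsilon)^{-2k}\le e^{4k\varepsilon}$ and (4). The sum over $k\ge T$ is at most $10\Delta^{-2}e^{-T\Delta^2/4}\le10\eta/\Delta^2$. This proves (5).

**Step 2: reduction to position $m$.** Outside $G^c\cup O_m$, if $H_m$ fails, then $H_j\cap\{I_{j+1}=1\}$ holds for some $m-T<j<m$. For these $j$ and for $n\in\{m,N\}$, the factor in Lemma 4 is at most $(1-\varepsilon)^{-2T}\le(1-2u)^{-1}\le2$. Therefore

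$$Q_m(H_m^c)\le O(u^2)+2T\varepsilon=O(u).\tag{6}$$

Outside $O_N$, the event $I_{N+1}=1$ requires an exit $I_i=0,\ I_{i+1}=1$ at some $m<i\le N$. Given a mode in $G$ and $\beta_j=\hat\beta$, the probability of both $I_{j+1}=1$ and such a later exit is at most $\varepsilon\cdot T\varepsilon$. Apply Lemma 4, sum over $m-T<j<m$, and use (5):

$$Q_N(H_m^c,\ I_{N+1}=1)\le O(u^2)+2T^2\varepsilon^2=O(u^2).$$

Now put

$$\ell=T+1,\qquad\rho=1_G\,\big(1-P_\alpha^\ell(\hat\beta,\hat\beta)\big),\qquad\bar\rho=\mathbb E_{Q_m}\rho.$$

Since $0\le\rho\le\ell\varepsilon\le2u$, we have

$$\mathbb E_p[\rho|H_m,x_{1:m}]\le\mathbb E_p[\rho|x_{1:m}]+2u\,p(H_m^c|x_{1:m}).$$

Lemma 4 and (6) then give

$$Q_N(H_m,\ I_{N+1}=1)\le(1-u)^{-1}\big(\bar\rho+2u\,Q_m(H_m^c)\big)=\bar\rho+O(u^2).$$

Thus $J_N\le\bar\rho+O(u^2)$.

**Step 3: bounding $\bar\rho$.** We change measure in an exponential moment, as in Russo and Zou (2016). Define

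$$M=\sum_{i\le m}I_i,\qquad X=\sum_{i\le m}\big(\mathbb E_{\beta_i}f-f(x_i)\big),\qquad Y=1_G\sum_{i\le m-\ell}(1-I_i)(\rho-I_{i+\ell}).$$

Let $0<t\le1$. Apply Bennett's bound to the on-topic positions and Hoeffding's to the others:

$$\mathbb E_p\big[e^{tX-t^2M/8}\mid\alpha,\beta_{1:\infty}\big]\le e^{m\sigma^2t^2(1+t)/2}.$$

Fix a mode in $G$. Given $\beta_{1:i}$, the $i$-th term of $Y$ is either zero or $\rho$ minus a Bernoulli($\rho$) variable. Its conditional moment generating function at $y\ge0$ is therefore at most $e^{\rho(y-1+e^{-y})}\le e^{\rho y^2/2}$.

Split $Y=\sum_{c=1}^\ell Y_c$ by the residue of $i$ modulo $\ell$, and let $Y_c$ have $m_c$ terms. Within one residue class, the terms before the $i$-th are determined by $\beta_{1:i}$. Hölder's inequality and successive conditioning give

$$\mathbb E_p[e^{t\Delta Y}|\alpha]\le\prod_c\big(\mathbb E_p[e^{\ell t\Delta Y_c}|\alpha]\big)^{1/\ell}\le\prod_ce^{m_c\rho\ell t^2\Delta^2/2}\le e^{m\ell ut^2}.$$

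This also holds outside $G$, where $Y=0$. Combining the two moment bounds with $Q_m\le p/w$ and Jensen's inequality,

$$\mathbb E_{Q_m}\big[t(X+\Delta Y)-t^2M/8\big]\le b+mt^2\big(\sigma^2(1+t)/2+\ell u\big).\tag{7}$$

Under $Q_m$, each $f(x_i)$ with $i\le m$ has mean $\mathbb E_{\hat\beta}f$. Hence $\mathbb E_{Q_m}X\ge\Delta\,\mathbb E_{Q_m}M$. Also $Y\ge\rho(m-\ell-M)-M$ pointwise. Therefore

$$\mathbb E_{Q_m}[X+\Delta Y]\ge\Delta\big(m\bar\rho-2u(\ell+\mathbb E_{Q_m}M)\big).$$

Lemma 3 gives $Q_m(M\ge\varepsilon m)\le2/N$. As $\varepsilon\ge12/\sqrt N$, it follows that $\mathbb E_{Q_m}M\le\varepsilon m+2\le3\varepsilon m$. Substituting in (7),

$$\bar\rho\le\frac b{t\Delta m}+\frac{t\sigma^2}{2\Delta}+\frac t\Delta\Big(\frac{\sigma^2t}2+\ell u+\frac{3\varepsilon}8\Big)+2u\Big(\frac\ell m+3\varepsilon\Big).$$

Choose $t=\sigma^{-1}\sqrt{2b/m}$, which satisfies $t\le\Delta\varepsilon/\sigma\le1$. By (4), the first two terms sum to $a\sqrt{N/m}\le a+aT/m=a+O(u^2)$. The third is at most $(\varepsilon/\sigma)(2\varepsilon+2Tu)=O(u^2/\sigma)$. The fourth is $O(u^2)$. □

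### B.4 Property of repeated topics

*Proof of Theorem 3(1).* **Sufficiency.** We follow the martingale argument of Doob (1949). Let $F$ be the event that all paragraphs lie in the support of $p(\cdot|\hat\beta)$, and that every finite block has limiting frequency equal to its $q$-probability. Then $q(F)=1$.

Under $p$, the chain almost surely enters a closed class, and the block frequencies converge to those of the stationary output of that class. On $F$, this class almost surely has both properties in the definition of an impostor. If there is no impostor, it must be a single state $(\alpha,\hat\beta)$.

So, up to a $p$-null set, $F$ lies in the increasing union of the events $E_k=\{\beta_n=\hat\beta\text{ for all }n\ge k\}$. Martingale convergence gives

$$\liminf_Np(\hat\beta|x_{1:N})\ge\sup_kp(E_k|x_{1:\infty})\ge1_F$$

almost surely under $p$. The same holds under $q$, because $q\le p/w$ on infinite sequences for a repeated topic.

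**Necessity.** Let $\mathcal C$ be an impostor with stationary distribution $\mu$. Choose $s\in\mathcal C$ and a prefix $x^\circ_{1:j}$ with $q(x^\circ_{1:j})>0$ such that $E=\{x_{1:j}=x^\circ_{1:j},\ z_{j+1}=s\}$ has $p(E)>0$. Since $\mu(s)p_s\le q$, there is a constant $c$ such that

$$p(E,x_{1:N})\le c\,q(x_{1:N})\quad\text{for all }N\ge j.\tag{8}$$

With $L_N=p(x_{1:N})/q(x_{1:N})$, it follows that

$$p(E,\ \beta_{N+1}\ne\hat\beta)\le\mathbb E_q\min\big\{c,\ L_N(1-p(\hat\beta|x_{1:N}))\big\}.$$

We have $\mathbb E_qL_N\le1$. So if the ICTR tended to 1 in probability, the right side would tend to 0. But the Cesàro limit of the left side is $p(E)\,\mu(\beta\ne\hat\beta)>0$.

**The assumptions of the source paper.** An impostor in mode $\hat\alpha$ would be a second topic with the same distribution as $\hat\beta$, which the topic gap forbids.

Suppose an impostor lies in a mode $\alpha\ne\hat\alpha$. By (8), the sequence distributions $p(\cdot|\alpha)$ and $p(\cdot|\hat\alpha)$ both dominate a positive multiple of $p(E,\cdot)$. So their affinity $\sum_{x_{1:N}}\sqrt{p(x_{1:N}|\alpha)p(x_{1:N}|\hat\alpha)}$ is bounded away from zero.

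However, the source paper bounds the one-step likelihood ratios of two modes, so their one-step KL divergence is at most a constant times their squared Hellinger distance. The mode gap then makes every one-step affinity at most $1-\delta$, for a fixed $\delta>0$. The affinity on $N$ paragraphs therefore tends to zero, a contradiction. □

### B.5 Property of nonrepeated topics

*Proof of Theorem 3(2).* Write $\kappa_N=p(\hat\beta|x_{1:N})$. Since $p(\cdot|x_{1:N})$ is a mixture of topics, Assumption M gives

$$\Delta(1-\kappa_N)\le\mathrm{TV}\big(p(\cdot|x_{1:N}),\,p(\cdot|\hat\beta)\big)\le1-\kappa_N.$$

This total variation equals $\sum_x(q(x)-p(x|x_{1:N}))^+$. By dominated convergence, it tends to zero in probability exactly when $p(x|x_{1:N})\to q(x)$ in probability for every $x$. So both conclusions are equivalent to $J_N\to0$.

Suppose (1) holds. For every $\varepsilon\in(0,1)$,

$$w_N:=\tfrac12\,p(\beta_1=\dots=\beta_{N+1}=\hat\beta)\ge\tfrac12(1-\varepsilon)^N\,\mathbb E_p\big[\pi_\alpha(\hat\beta)1(e_\alpha<\varepsilon)\big]>0.$$

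Hence $\log(1/w_N)=o(N)$, and Theorem 1(2) gives $J_N\to0$.

Suppose (1) fails for some $\varepsilon$. Then $e_\alpha\ge\varepsilon$ almost surely whenever $\hat\beta$ is visited. By Bayes' rule and the Cauchy–Schwarz inequality,

$$\sum_xq(x)\,p(\beta_{N+1}=\hat\beta|x_{1:N},x)=\kappa_N\sum_{x:\,q(x)>0}\frac{q(x)^2}{p(x|x_{1:N})}\ge\kappa_N.$$

Thus $J_{N+1}\ge\varepsilon(1-J_N)$, and $J_N$ cannot tend to zero. □

## C Optimality of the Convergence Speed

### C.1 The generative distribution

*Proof of the lower bound in Theorem 2(1).* Use two paragraphs, 0 and 1. The repetition mode has prior $w$ and starts at $\hat\beta$, which always emits 0. A second mode, with prior $1-w$, cycles deterministically through $S-1$ other topics. These also emit 0, except for one marked topic that emits 0 with probability $e^{-c}$.

Start the cycle so that position $N+1$ is marked. There are then $k=\lceil(N+1)/(S-1)\rceil$ marked positions up to $N+1$. By convexity of $y\mapsto\log(w+(1-w)e^{-y})$,

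$$K_N=\log\frac{w+(1-w)e^{-c(k-1)}}{w+(1-w)e^{-ck}}\ge c\,\frac{(1-w)e^{-ck}}{w+(1-w)e^{-ck}}.$$

Choose $ck=b-\log b+\log(1-w)$, which lies in $(0,b)$. Then $(1-w)e^{-ck}=wb$, and

$$kK_N\ge ck\,\frac b{1+b}\ge ck-1>b-\log b-2.$$

By the chain rule, $K_N$ is the difference between the KL divergences of $q$ from $p$ on $N+1$ and on $N$ paragraphs. Both are continuous on the set $p\ge wq$. The strict inequality therefore survives a small perturbation that makes all emission distributions distinct and positive on $\{0,1\}$.

After this perturbation, the repetition mode always predicts $p(\cdot|\hat\beta)$ and the other mode always predicts another topic. So both gaps of the source paper are positive. Its bounds on paragraph probabilities, which can only hold on a finite set of paragraphs, hold on $\{0,1\}$. □

The product $SS'$ in Theorem 1(1) is also needed. Take coprime $k$ and $S'$. Let $q$ emit 1 at multiples of $S'$ and 0 elsewhere. Let $\nu$ emit 0 at multiples of $k$ and a fair bit elsewhere. Then $p=wq+(1-w)\nu$ has $S=k+S'$ states. At $N+1=kS'$,

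$$K_N\ge\log\frac{(1-w)2^{-N}}w=(1-o(1))\frac{(S-S')S'\,b}{N+1}\qquad(w\to0).$$

### C.2 The topic predictive distribution

*Proof of Theorem 2(2).* Let $\nu=\sum_{\beta\ne\hat\beta}\lambda_\beta\,p(\cdot|\beta)$ attain the minimum, and put $g=\nu/q-1$. Then $\mathbb E_{\hat\beta}g=0$ and $\mathrm{Var}_{\hat\beta}g=\mathbb E_\nu g=\chi^2$. Suppose first that $\chi>0$.

**Upper bound.** First-order optimality of $\nu$ gives $\mathbb E_\beta g\ge\chi^2$ for all $\beta\ne\hat\beta$. Rescaling $g$ affinely into $[0,1]$ gives Assumption M with $\sigma/\Delta=1/\chi$. By Theorem 1(2), for every $w$,

$$\limsup_{N\to\infty}\sqrt{N/(2b)}\,J_N^*(w)\le1/\chi.$$

**Lower bound.** Give prior $w$ to the repetition mode started at $\hat\beta$. Give prior $1-w$ to a mode with independent topics, which picks $\hat\beta$ with probability $1-\delta$ and each other $\beta$ with probability $\delta\lambda_\beta$. Then

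$$1-p(\hat\beta|x_{1:N})=\delta\,\frac{(1-w)\Lambda}{w+(1-w)\Lambda},\qquad\Lambda=\prod_{i\le N}\big(1+\delta g(x_i)\big).\tag{9}$$

Fix $\theta\in(0,1)$, and put $h=\sqrt{2\theta b}$ and $\delta=h/(\chi\sqrt N)$ for large $N$. Since $g$ is bounded,

$$\log\Lambda=\delta\sum_ig(x_i)-\frac{\delta^2}2\sum_ig(x_i)^2+O(N^{-1/2}).$$

Under $q$, this converges in distribution to $hZ-h^2/2$, where $Z$ is standard normal. Hence

$$\liminf_{N\to\infty}\sqrt{\frac N{2b}}\,J_N^*(w)\ge\frac{\sqrt\theta}\chi\,\mathbb E\Big[\Big(1+\frac{e^{-(1-\theta)b-hZ}}{1-w}\Big)^{-1}\Big].$$

The expectation tends to 1 as $w\to0$, by dominated convergence. Letting $\theta\to1$ proves the claim.

Finally, if $\chi=0$, take $\delta=1$ in (9). Then $\Lambda=1$, and $J_N=1-w$ for every $N$. □
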